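# Global near-optimality of the sequential quadratic Hamiltonian method for discontinuous piecewise convex costs, generic targets and multiplicatively independent weight factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential quadratic Hamiltonian (SQH) iteration of Breitenbach and Borzì for the heat equation is analysed with its original weight rule and without stopping test. Suppose that the two factors which adapt the weight are multiplicatively independent, that the control cost is piecewise convex, possibly with jumps, and that the target is nowhere attainable, which is a generic property. It is proved that the cost values then approach the global infimum up to an explicit error, which can be made arbitrarily small through the parameters of the method. Real analytic pieces other than concave parabolas are also admitted. For piecewise convex costs, an algebraic rate follows from quantitative versions of the assumptions. Examples show that neither the assumption on the factors nor that on the target can be dropped.

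**Keywords** – Parabolic optimal control, discontinuous cost functionals, Pontryagin maximum principle, SQH method, irrational rotation

**MSC** – 49K20, 49M05, 65K10

## 1 Introduction

Parabolic control problems with a discontinuous or non-convex control cost are out of reach of methods that differentiate the cost, but the Pontryagin maximum principle (PMP) remains available for them. Building on [2, 7, 11], Breitenbach and Borzì [4] turned this principle into the SQH method. The Hamiltonian, augmented by $\epsilon(v-u^k)^2$, is minimised pointwise. The result is accepted if it lowers the cost by at least $\eta$ times the squared length of the step. The weight $\epsilon$ is multiplied by $\zeta<1$ after an acceptance and by $\sigma>1$ after a rejection.

Their convergence theorem [4, Theorem 4.2] assumes a continuously differentiable cost, a positive lower bound for the weights, and a strong accumulation point. It concludes that this point is first-order stationary. For discontinuous costs, the optimality of the computed controls is left open. Further developments of the method can be found in [3, 5].

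An SQH step is a proximal gradient step, and the closest results come from that viewpoint. Wachsmuth [12] treats the $L^0$ cost, and Natemeyer and Wachsmuth [10] treat a larger class of sparsity-promoting costs. Under suitable conditions, limit points minimise the augmented Hamiltonian with the weight used by the algorithm. As these authors point out, this is weaker than the PMP. Acceptance is guaranteed only for weights above a constant $\theta$ determined by the state equation, so the resulting bound on the optimality gap is of order $\theta$, whatever the parameters.

A minimising sequence is obtained in [13], for an elliptic problem and every target, by a different algorithm that restricts each update to a selected subset of the domain; see also [9]. Like these works, we use the classical fact that a change of the control on a small set has a higher-order effect on the state.

We show that the original SQH iteration finds such small sets by itself. The reason is arithmetic. Modulo $\log(\sigma/\zeta)$, acceptance and rejection change $\log\epsilon$ by the same amount, so the trial weights follow a rotation of the circle. If this rotation is irrational, the method keeps trying weights just below the one at which the current control starts to move. For the costs and targets described in the abstract, this yields

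$$\lim_{k\to\infty}J(u^k)\le\inf J+\max\{\eta,\ \zeta(\eta+\theta)\}\,d^2|Q|,$$

where $d$ is the diameter of the control set and $Q$ is the space-time cylinder. Neither an accumulation point nor a lower bound for the weights is assumed. For finite control sets, and for piecewise affine costs with a sufficiently small Tikhonov term, the maximum can be replaced by $\eta$.

Section 2 states the problem and the assumptions. In Section 3, we measure the violation of the PMP by a critical weight. Section 4 contains the main results: Theorem 4.1 holds for all lower semi-continuous costs and all targets and includes [4, Theorem 4.2], Theorem 4.2 gives the bound above, and Theorem 4.3 gives a rate. Section 5 discusses sharpness and two test problems of [4]. The assumptions on the target are examined in the Appendix.

## 2 Formulation of the optimal control problem

Let $\Omega\subset\mathbb R^n$ be a bounded smooth domain and $Q=\Omega\times(0,T)$. We write $z=(x,t)$, and $\|\cdot\|$ for the norm of $L^2(Q)$. Fix $D>0$, $y_0\in H_0^1(\Omega)\cap L^\infty(\Omega)$ and $y_d\in L^q(Q)$, where $2\le q<\infty$ and $q>\frac n2+1$. The state $y(u)$ and the adjoint $p(u)$ solve

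$$\partial_ty-D\Delta y=u,\quad y(\cdot,0)=y_0,\qquad\quad-\partial_tp-D\Delta p=y-y_d,\quad p(\cdot,T)=0,$$

with homogeneous Dirichlet conditions.

Let $K_U\subset\mathbb R$ be compact with diameter $d>0$. We denote by $U_{ad}$ the measurable functions with values in $K_U$, and by $U_{co}$ those with values in its convex hull. The problem is

$$\min_{u\in U_{ad}}J(u):=\frac12\|y(u)-y_d\|^2+\int_Q\phi(u)\,dz,\qquad\phi(w):=\frac\alpha2w^2+\gamma g(w),$$

where $\alpha,\gamma\ge0$ and $g:\mathbb R\to[0,\infty)$ is lower semi-continuous.

Put $Su:=y(u)-y(0)$, so that $p(u)=S^*(y(u)-y_d)$. The operators $S$ and $S^*$ are injective and compact on $L^2(Q)$. They map $L^q(Q)$ boundedly into $W_q^{2,1}(Q)$, which embeds compactly into $C(\bar Q)$; see [8, Theorem IV.9.1, Lemma II.3.3]. Hence weak convergence in $U_{co}$ implies uniform convergence of states and adjoints.

The part of the Hamiltonian that depends on the control is $h(w,\pi):=\phi(w)+\pi w$. If $J(u)<\infty$, expanding the square gives

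$$J(v)-J(u)=\int_Q\big[h(v,p(u))-h(u,p(u))\big]dz+\frac12\|S(v-u)\|^2.\tag{1}$$

For measurable $E\subset Q$, define

$$\theta(E):=\frac12\sup_{\|f\|\le1}\int_E|S^*f|^2dz,\qquad\theta:=\theta(Q),\qquad a:=\frac2{n+2}.$$

The set function $\theta(\cdot)$ is subadditive. By the energy estimate and [4, Lemma 6.1], $S^*$ is bounded from $L^2(Q)$ to $L^{2(n+2)/n}(Q)$. Let $C_1$ be half the square of this operator norm. Duality and Hölder's inequality give

$$\tfrac12\|S\delta\|^2\le\theta(E)\|\delta\|^2\ \text{ if }\delta=0\text{ outside }E,\qquad\theta(E)\le C_1|E|^a.\tag{2}$$

The following assumptions are used only where stated.

**(G)** $K_U$ is a union of at most countably many points and open intervals. On each of these intervals, $\phi$ is either convex, or real analytic and not a strictly concave parabola.

We call $\phi$ *piecewise convex* if finitely many points and intervals suffice and $\phi$ is convex on each interval. Piecewise affine is meant in the same way. Jumps are allowed. All test problems of [4] and the $L^0$ cost are piecewise convex. The costs $|w|^s$, $0<s<1$, on an interval satisfy (G).

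**(N)** The target is nowhere attainable: $y(v)\ne y_d$ almost everywhere, for every $v\in U_{co}$.

This holds for a dense $G_\delta$ set of targets in $L^q(Q)$; see Lemma A.1. Weak derivatives vanish almost everywhere on level sets [6, Lemma 7.7]. Applying this to $p(v)$, and to $\nabla p(v)$ on time slices, we obtain

$$y(v)=y_d\quad\text{almost everywhere on each level set of }p(v).\tag{3}$$

Under (N), these level sets are therefore null. For the rate we need a quantitative version of this property.

**(T)** There are $C>0$ and $\beta\in(0,1]$ such that $|\{|p(u)-\pi|\le s\}|\le Cs^\beta$ for all $u\in U_{ad}$, $\pi\in\mathbb R$ and $s>0$.

Lemma A.2 gives a sufficient condition on the data.

## 3 The Pontryagin maximum principle and critical weights

For $w\in K_U$, $\pi\in\mathbb R$ and $\epsilon\ge0$, let

$$M_\epsilon(w,\pi):=\min_{v\in K_U}\big[h(v,\pi)+\epsilon(v-w)^2\big].\tag{4}$$

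This function is locally Lipschitz in $(\epsilon,w,\pi)$. We define the *critical weight*

$$c(w,\pi):=\max\Big\{0,\ \sup_{v\in K_U\setminus\{w\}}\frac{h(w,\pi)-h(v,\pi)}{(v-w)^2}\Big\}\in[0,\infty].\tag{5}$$

Then $c(w,\pi)\le\epsilon$ if and only if $h(w,\pi)\le M_\epsilon(w,\pi)$, that is, if and only if $w$ is a minimiser in (4). In particular, $c$ is lower semi-continuous. If $c(w,\pi)<\epsilon$, then $w$ is the only minimiser. The PMP for $u$ states that $c(u,p(u))=0$ almost everywhere.

Suppose that $c(w,\pi)<\infty$. Letting $v\to w$ in (5) shows two facts.

- The point $w$ minimises $h(\cdot,\pi)$ on every interval in $K_U$ that contains $w$ and on which $\phi$ is convex.
- If $w$ is an interior point of $K_U$ at which $\phi$ is differentiable, then $\pi=-\phi'(w)$.

Further, expanding the square in (4) around a minimiser $\tilde w$ gives, for arbitrary $(w,\pi)$,

$$c\big(\tilde w,\ \pi+2\epsilon(\tilde w-w)\big)\le\epsilon.\tag{6}$$

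We call a closed set $\Lambda\subset\mathbb R$ a *slope set* if there is a finite set $K_0$ such that $c(w,\pi)<\infty$ and $\pi\notin\Lambda$ imply $w\in K_0$. The choice $\Lambda=\mathbb R$ is always possible. If $K_U$ is finite, we can take $\Lambda=\emptyset$. If $g$ is piecewise affine with slopes $s_i$, we can take

$$\Lambda=\bigcup_i\big(-\gamma s_i-\alpha\operatorname{conv}K_U\big).\tag{7}$$

We fix a slope set and put

$$\theta_\Lambda:=\sup_{v\in U_{co}}\theta(\{p(v)\in\Lambda\})\le\theta.$$

The residual of the PMP with weight $\epsilon$ is

$$R_\epsilon(u):=\int_Q\big[h(u,p(u))-M_\epsilon(u,p(u))\big]dz\ge0.$$

It controls global optimality. Indeed, if $J(u)<\infty$, then (1) gives

$$J(u)+\tfrac12\|S(v-u)\|^2\le J(v)+\epsilon\|v-u\|^2+R_\epsilon(u)\qquad\text{for all }v\in U_{ad}.\tag{8}$$

Next, we show that a given positive critical weight occurs for few values of the adjoint.

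**Lemma 3.1.** *Assume (G) and let $\epsilon>0$. Then $c(w,\pi)=\epsilon$ for at most countably many pairs $(w,\pi)$.*

*Proof.* For fixed $w$, each quotient in (5) is affine in $\pi$, with a slope of modulus at least $1/d$. Suppose that $c(w,\cdot)=\epsilon$ at three points. A quotient that is close enough to $\epsilon$ at the middle point then exceeds $\epsilon$ at one of the others, which is impossible. So each $w$ occurs in at most two pairs, and it suffices to count the points $w$ that occur in one interval $I$ from (G).

Suppose first that the supremum in (5) is attained. Then $w$ is one of several minimisers of $\phi(v)+\epsilon v^2+sv$ on $K_U$, where $s=\pi-2\epsilon w$. Minimisers depend monotonically on $s$, so only countably many $s$ admit several of them. For each such $s$, the minimisers in $I$ are isolated, because the function is strictly convex on $I$, or analytic and non-constant.

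If the supremum is not attained, lower semi-continuity forces every maximising sequence to tend to $w$. This cannot happen if $\phi$ is convex on $I$, since the quotients are then non-positive on $I$. In the analytic case it gives $\phi''(w)=-2\epsilon$, and the solutions of this equation are isolated. □

For piecewise convex costs there is a quantitative counterpart.

**Lemma 3.2.** *Let $\phi$ be piecewise convex, $B>0$, and $\Gamma:=\{(w,\pi):c(w,\pi)\le B,\ |\pi|\le B\}$. There are $\rho,C>0$ with the following properties.*

*(i) If $(w,\pi)\in\Gamma$, $v\in K_U$ and $|v-w|\le\rho$, then $h(v,\pi)\ge h(w,\pi)$. If also $c(w,\pi)>0$, the supremum in (5) is attained at a distance greater than $\rho$ from $w$.*

*(ii) Let $I\subset(0,\infty)$ be an interval of length $\ell$. The numbers $\pi$ for which some $(w,\pi)\in\Gamma$ has $c(w,\pi)\in I$ are covered by at most $C$ intervals of length $C\ell$.*

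*Proof.* (i) If the first claim fails, there are $(w_j,\pi_j)\in\Gamma$ and $v_j\in K_U$ with $h(v_j,\pi_j)<h(w_j,\pi_j)$, $w_j\to b$, $v_j\to b$ and $\pi_j\to\pi$. Then $(b,\pi)\in\Gamma$. Testing $c(w_j,\pi_j)\le B$ with $b$ gives $\limsup\phi(w_j)\le\phi(b)$. By lower semi-continuity, both $\phi(w_j)$ and $\phi(v_j)$ tend to $\phi(b)$.

After passing to a subsequence, each of the two sequences is equal to $b$ or stays on one side of $b$. On a side that is visited, $\phi$ is convex near $b$ and has the one-sided limit $\phi(b)$, so it is convex up to and including $b$. If both sides are visited, then $b$ minimises $h(\cdot,\pi)$ locally on each of them, so $\phi$ is convex across $b$. In all cases, $w_j$ and $v_j$ eventually lie in one interval of convexity. But $w_j$ minimises $h(\cdot,\pi_j)$ on that interval, a contradiction.

The second claim follows from the first by compactness and lower semi-continuity.

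(ii) For each pair in question, choose a maximiser $v$ in (5). Cover $K_U$ by finitely many intervals of length $\rho/2$, and classify the pairs by the interval containing $w$ and the sign of $v-w$. Take two pairs of one class, say with $v_i>w_i$ for $i=1,2$. Put $c_i=c(w_i,\pi_i)$ and $s_i=\pi_i-2c_iw_i$.

Both $w_i$ and $v_i$ minimise $f_i(v)=\phi(v)+c_iv^2+s_iv$. Adding $f_1(w_1)\le f_1(v_2)$ and $f_2(v_2)\le f_2(w_1)$, and dividing by $v_2-w_1>0$, we get

$$s_1-s_2+(c_1-c_2)(v_2+w_1)\ge0.$$

Exchanging the indices yields $|s_1-s_2|\le C\ell$, and thus $|\pi_1-\pi_2-2c_1(w_1-w_2)|\le C\ell$. By (i), $(\pi_1-\pi_2)(w_1-w_2)\le0$. Hence $|\pi_1-\pi_2|\le C\ell$. □

## 4 Convergence of the sequential quadratic Hamiltonian scheme

As in [4, Theorems 4.1 and 4.2], we consider the SQH loop without stopping test.

**Algorithm 4.1 (SQH method [4]).**

1. *Choose $\epsilon>0$, $\sigma>1$, $\zeta\in(0,1)$, $\eta>0$ and $u^0\in U_{ad}$ with $J(u^0)<\infty$. Set $k\leftarrow0$.*
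2. *With $p^k=p(u^k)$, choose a measurable $\tilde u$ such that $\tilde u(z)$ minimises $h(v,p^k(z))+\epsilon(v-u^k(z))^2$ over $v\in K_U$.*
3. *If $J(\tilde u)-J(u^k)>-\eta\|\tilde u-u^k\|^2$, reject $\tilde u$ and set $\epsilon\leftarrow\sigma\epsilon$. Otherwise accept it and set $u^{k+1}\leftarrow\tilde u$, $\epsilon_k\leftarrow\epsilon$, $\epsilon\leftarrow\zeta\epsilon$, $k\leftarrow k+1$. Go to 2.*

A measurable choice exists, since the smallest minimiser is a monotone function of $2\epsilon u^k-p^k$. We call each execution of Step 2 a *trial*, and $\delta:=\tilde u-u^k$ its *step*. Iteration $k$ consists of the trials made from $u^k$.

By (1), we have $J(\tilde u)-J(u^k)\le-\epsilon\|\delta\|^2+\frac12\|S\delta\|^2$. Hence

$$\text{a trial is accepted whenever}\quad\tfrac12\|S\delta\|^2\le(\epsilon-\eta)\|\delta\|^2.\tag{9}$$

In particular, all weights $\epsilon\ge\eta+\theta$ are accepted. As in [4], every iteration therefore ends, and all trial weights are bounded by the maximum $\bar\epsilon$ of the initial weight and $\sigma(\eta+\theta)$. This bound also shows that $k$ iterations contain $O(k)$ trials. The values $J(u^k)$ decrease, and

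$$\eta\sum_{k\ge1}\|u^{k+1}-u^k\|^2\le J(u^1)\le C.\tag{10}$$

Here $C$ is independent of $u^0$, because Step 2 bounds $\phi(u^1)$ uniformly. Finally, (6) gives

$$c(u^k,\hat p^k)\le\bar\epsilon\quad\text{for}\quad\hat p^k:=p^{k-1}+2\epsilon_{k-1}(u^k-u^{k-1}),\qquad\text{and}\qquad c(\tilde u,p^k+2\epsilon\delta)\le\bar\epsilon.\tag{11}$$

The factors $\sigma$ and $\zeta$ are *multiplicatively independent* if

$$\varrho:=\frac{\log(1/\zeta)}{\log(\sigma/\zeta)}$$

is irrational. For the rate we use a stronger condition.

**(D)** There are $c_0>0$ and $\tau\ge1$ such that $|j\varrho-i|\ge c_0j^{-\tau}$ for all integers $i$ and $j\ge1$.

This holds for almost all $(\sigma,\zeta)$. It also holds for all multiplicatively independent rational factors. Indeed, a non-zero integer combination of fixed logarithms of rationals, with coefficients bounded by $B\ge2$, has modulus at least $B^{-C}$ [1, Theorem 3.1].

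The next lemma shows that the weight rule cannot skip an interval.

**Lemma 4.1.** *Let $\varrho$ be irrational and $\ell>0$. There is $N\in\mathbb N$ with the following property. Let $\eta\le\epsilon_1<\epsilon_2\le\bar\epsilon$ with $\epsilon_2-\epsilon_1\ge\ell$, and suppose that during the iterations $k,\dots,k+N$*

*(a) every trial with weight at most $\epsilon_2$ is rejected;*

*(b) every trial with weight at least $\epsilon_1/\zeta$ is accepted.*

*Then some trial of these iterations has its weight in $[\epsilon_1,\epsilon_2]$. Under (D), one can take $N\le C\ell^{-\tau}$ for $\ell\le1$.*

*Proof.* Consider the trials of the iterations $k+1,\dots,k+N$, of which there are at least $N$. By (a), their weights exceed $\zeta\epsilon_2$.

Choose $N_0\in\mathbb N$ with $\zeta^{N_0}\bar\epsilon\le\eta$. By (b), one of the first $N_0$ weights is smaller than $\epsilon_1/\zeta$. Since a weight can be increased only from such a value, all later weights satisfy

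$$\zeta\epsilon_2<\epsilon<(\sigma/\zeta)\,\epsilon_1.\tag{12}$$

The number $\log\epsilon/\log(\sigma/\zeta)$ changes by $-\varrho$ after an acceptance and by $1-\varrho$ after a rejection. Modulo 1, it follows an irrational rotation. There is $N_1$ such that any $N_1$ consecutive points of an orbit meet every arc of length $\ell':=\ell/(\bar\epsilon\log(\sigma/\zeta))$.

Let $N=N_0+N_1$. Since $\log(\epsilon_2/\epsilon_1)\ge\ell/\bar\epsilon$, one of the weights satisfying (12) lies in $(\sigma/\zeta)^i[\epsilon_1,\epsilon_2]$ for some integer $i$. By (12), $i=0$.

To bound $N_1$, let $j$ be the denominator of a continued fraction convergent of $\varrho$. Any $j$ consecutive orbit points are within $1/j$ of $j$ equally spaced points, so they meet every arc of length $3/j$. Under (D), consecutive denominators $j<j'$ satisfy $j'\le j^\tau/c_0$. Thus the first denominator above $3/\ell'$ is at most $C\ell^{-\tau}$. □

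Since no strong accumulation point is assumed, we pass to the limit with Young measures. A measure $\nu$ on $\bar Q\times K_U$ is a *limit measure*, generated by $(u^{k_j})$ with $k_j\to\infty$, if

$$\int_Qf(z,u^{k_j}(z))\,dz\to\int f\,d\nu\qquad\text{for all }f\in C(\bar Q\times K_U).$$

Every subsequence of the iterates has a further subsequence that generates a limit measure. The first marginal of $\nu$ is Lebesgue measure. Moreover, $u^{k_j}$ converges weakly to some $\bar u\in U_{co}$, and $p^{k_j}\to\bar p:=p(\bar u)$ uniformly. By (10), shifting the indices $k_j$ by bounded amounts does not change $\nu$.

We regard $c=c(w,\bar p(z))$ as a function on $\bar Q\times K_U$, and set

$$\epsilon_\nu:=\nu\text{-}\operatorname{ess\,sup}c,\qquad m_\nu:=\nu\{c=\epsilon_\nu\}.$$

**Lemma 4.2.** *Let $(u^{k_j})$ generate $\nu$. Let $\delta_j$ be the step of a trial from $u^{k_j}$, and suppose that the weights of these trials tend to $\epsilon\ge0$.*

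*(i) If $\epsilon<\epsilon_\nu$, then $\liminf\|\delta_j\|>0$ and $\frac12\|S\delta_j\|^2\le\big(C_1\nu\{c\ge\epsilon\}^a+o(1)\big)\|\delta_j\|^2$.*

*(ii) If $\epsilon>\epsilon_\nu$, then $\frac12\|S\delta_j\|^2\le(\theta_\Lambda+o(1))\|\delta_j\|^2$.*

*Proof.* It suffices to prove the claims along a subsequence of any given subsequence. So we may assume that the images of Lebesgue measure under $z\mapsto(z,u^{k_j}(z),u^{k_j}(z)+\delta_j(z))$ converge weakly to a measure $\lambda$ on $\bar Q\times K_U\times K_U$.

The function

$$(z,w,v)\mapsto h(v,\bar p(z))+\epsilon(v-w)^2-M_\epsilon(w,\bar p(z))$$

is non-negative and lower semi-continuous, and its values along these maps tend to zero uniformly. It therefore vanishes $\lambda$-almost everywhere. Consequently, up to a $\lambda$-null set, $v\ne w$ where $c>\epsilon$, and $v=w$ where $c<\epsilon$. Also,

$$\|\delta_j\|^2\to L:=\int(v-w)^2d\lambda.$$

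(i) Here $\nu\{c>\epsilon\}>0$, so $L>0$. The steps converge weakly to a function $\delta$ with $\int_Q\delta f\,dz=\int(v-w)f(z)\,d\lambda$ for all $f\in L^2(Q)$. By the Cauchy–Schwarz and Hölder inequalities,

$$\Big(\int_Q\delta\,S^*f\,dz\Big)^2\le L\int_{\{c\ge\epsilon\}}|S^*f|^2d\nu\le2LC_1\,\nu\{c\ge\epsilon\}^a\|f\|^2.$$

The claim follows because $\|S\delta_j\|\to\|S\delta\|$.

(ii) Here $L=0$. We may assume that $\delta_j$ and $u^{k_j}-u^{k_j-1}$ tend to zero almost everywhere. Then both shifted adjoints in (11) tend to $\bar p$ almost everywhere.

For almost every $z$ with $\bar p(z)\notin\Lambda$, the values $u^{k_j}(z)$ and $u^{k_j}(z)+\delta_j(z)$ therefore lie in the finite set $K_0$ for large $j$, and hence eventually coincide. Thus $|\{\delta_j\ne0\}\setminus\{\bar p\in\Lambda\}|\to0$. The claim follows from (2) and the subadditivity of $\theta(\cdot)$. □

Our first theorem uses none of the assumptions (G), (N), (T).

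**Theorem 4.1.** *Every limit measure $\nu$ of Algorithm 4.1 satisfies $\epsilon_\nu\le\bar\epsilon$. If $\sigma$ and $\zeta$ are multiplicatively independent, then*

$$\epsilon_\nu\le\max\big\{\eta+C_1m_\nu^a,\ \zeta(\eta+\theta_\Lambda)\big\}.\tag{13}$$

*Proof.* Let $(u^{k_j})$ generate $\nu$. The accepted steps tend to zero by (10). By Lemma 4.2(i), $\epsilon_\nu\le\liminf\epsilon_{k_j}\le\bar\epsilon$.

Suppose that (13) fails. Since $\nu\{c\ge\epsilon\}\to m_\nu$ as $\epsilon\uparrow\epsilon_\nu$, we can choose $\epsilon_1<\epsilon_2<\epsilon_\nu$ such that

$$\epsilon_1>\eta+C_1\nu\{c\ge\epsilon_1\}^a,\qquad\epsilon_1/\zeta>\max\{\epsilon_\nu,\ \eta+\theta_\Lambda\}.\tag{14}$$

Take $N$ from Lemma 4.1 with $\ell=\epsilon_2-\epsilon_1$. We claim that for large $j$, the iterations $k_j,\dots,k_j+N$ satisfy (a) and (b) of that lemma, and also

(c) every trial with weight in $[\epsilon_1,\epsilon_2]$ is accepted.

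Otherwise, one of the three properties is violated for infinitely many $j$. The iterates from which the offending trials are made still generate $\nu$, and we may assume that the weights of these trials converge.

For (a), Lemma 4.2(i) gives accepted steps that do not tend to zero, contrary to (10). For (b), Lemma 4.2(ii) and the second inequality in (14) show that (9) eventually holds. For (c), the same follows from Lemma 4.2(i) and the first inequality in (14). This proves the claim.

By Lemma 4.1, some trial has its weight in $[\epsilon_1,\epsilon_2]$. It is rejected by (a) and accepted by (c), a contradiction. □

If $\bar u$ is a strong accumulation point, the corresponding limit measure lives on the graph of $\bar u$, so $c(\bar u,\bar p)\le\bar\epsilon$ almost everywhere. When $g$ is continuously differentiable and $K_U$ is an interval, this gives $(\phi'(\bar u)+\bar p)(w-\bar u)\ge0$ for all $w\in K_U$. The first assertion thus contains the optimality condition of [4, Theorem 4.2], without a lower bound for the weights. The new information is (13), which we now turn into a global statement. Put

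$$\epsilon^\sharp:=\max\{\eta,\ \zeta(\eta+\theta_\Lambda)\}\le\max\{\eta,\ \zeta(\eta+\theta)\}.$$

**Theorem 4.2.** *Assume (G) and (N), and let $\sigma$ and $\zeta$ be multiplicatively independent. Then, for every initial control of finite cost and every initial weight,*

$$\lim_{k\to\infty}R_{\epsilon^\sharp}(u^k)=0\qquad\text{and}\qquad\lim_{k\to\infty}J(u^k)\le\inf_{U_{ad}}J+\epsilon^\sharp d^2|Q|.\tag{15}$$

*Every strong accumulation point $\bar u$ satisfies $R_{\epsilon^\sharp}(\bar u)=0$. These conclusions hold with $\epsilon^\sharp=\eta$ in each of the following cases:*

*(i) $\zeta\le\eta/(\eta+\theta)$;*

*(ii) $K_U$ is finite;*

*(iii) $g$ is piecewise affine and $0\le\alpha\le\alpha_0$, where $\alpha_0>0$ depends on the other data and on $\eta$ and $\zeta$.*

*Proof.* Let $\nu$ be a limit measure with $\epsilon_\nu>0$. By Lemma 3.1, the set $\{c=\epsilon_\nu\}$ lies over countably many level sets of $\bar p$. These are null by (N) and (3), so $m_\nu=0$. Theorem 4.1 therefore gives $\epsilon_\nu\le\epsilon^\sharp$ for every limit measure. This includes the statement on accumulation points.

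Now let $(u^{k_j})$ generate $\nu$. Step 2 gives $h(u^k,p^{k-1})\le M_{\bar\epsilon}(u^{k-1},p^{k-1})$. By continuity of $M$,

$$\limsup_{j\to\infty}R_{\epsilon^\sharp}(u^{k_j})\le\int\big(M_{\bar\epsilon}-M_{\epsilon^\sharp}\big)(w,\bar p(z))\,d\nu.$$

The right-hand side is non-positive, because $M_{\bar\epsilon}\le h=M_{\epsilon^\sharp}$ holds $\nu$-almost everywhere. Every subsequence contains one that generates a limit measure, so $R_{\epsilon^\sharp}(u^k)\to0$. The bound on the cost follows from (8).

Case (i) is immediate, and in case (ii) we take $\Lambda=\emptyset$. In case (iii) we use (7). The set $\{p(v):v\in U_{co}\}$ is compact in $C(\bar Q)$ and does not depend on $\alpha$. Hence $\sup_v|\{p(v)\in\Lambda\}|\to0$ as $\alpha\to0$, since otherwise one of these adjoints would take a value $-\gamma s_i$ on a set of positive measure. By (2), $\theta_\Lambda\to0$, and so $\zeta(\eta+\theta_\Lambda)\le\eta$ for small $\alpha$. □

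For piecewise convex costs, the argument can be made quantitative.

**Theorem 4.3.** *Let $\phi$ be piecewise convex, and let the slope set $\Lambda$ be a finite union of closed intervals, possibly $\emptyset$ or $\mathbb R$. Assume (T) and (D). Then there is a constant $C$, independent of $u^0$, such that*

$$J(u^k)\le\inf_{U_{ad}}J+\epsilon^\sharp d^2|Q|+Ck^{-\beta/((n+2)(\tau+2))}\qquad\text{for all }k\ge1.$$

*Proof.* Let $\ell>0$ be small, and take $N\le C\ell^{-\tau}$ from Lemma 4.1. If the norms of $N+2$ consecutive accepted steps add up to more than $\ell^2$, their squares add up to more than $\ell^4/(N+2)$. By (10), there is therefore an index $k$ with

$$2\le k\le C\ell^{-2\tau-4},\qquad\sum_{i=k-1}^{k+N}\|u^{i+1}-u^i\|\le\ell^2.\tag{16}$$

For $k\le i\le k+N$, the functions $u^i-u^k$, $p^i-p^k$ and $\hat p^i-p^k$ have norm at most $C\ell^2$. We repeatedly use Chebyshev's inequality: a function of norm $O(\ell^2)$ exceeds a fixed multiple of $\ell$ in modulus only on a set of measure $O(\ell^2)$.

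Write $u=u^k$, $\hat p=\hat p^k$, $\hat c=c(u,\hat p)\le\bar\epsilon$ and $m(\epsilon)=|\{\hat c>\epsilon\}|$. Apply Lemma 3.2 with a number $B$ that bounds $\bar\epsilon$ and all shifted adjoints. Its part (ii), together with (T) for $p^k$, gives

$$m(\epsilon)-m(\epsilon+\ell)\le C\ell^\beta\qquad\text{for all }\epsilon\ge0.\tag{17}$$

We claim that for a sufficiently large constant $A\ge3$ and all small $\ell$,

$$m(\epsilon^\sharp+A\ell^{a\beta})\le\ell^\beta.\tag{18}$$

The constants $C$ in the proof of this claim do not depend on $A$.

Suppose that (18) fails. Let $\epsilon_3$ be the largest number of the form $\epsilon^\sharp+A\ell^{a\beta}+j\ell$, $j\in\mathbb N_0$, with $m(\epsilon_3)>\ell^\beta$. Then $\epsilon_3\le\bar\epsilon$. Put $\eps_{}$-values $\epsilon_2=\epsilon_3-\ell$ and $\epsilon_1=\epsilon_3-2\ell$. By (17) and the maximality of $\epsilon_3$,

$$m(\epsilon_2+\ell)>\ell^\beta,\qquad m(\epsilon_1-\ell)\le C\ell^\beta,\qquad\epsilon_1\ge\epsilon^\sharp+(A-2)\ell^{a\beta}.\tag{19}$$

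Consider a trial $\tilde u=u^i+\delta$ with weight $\epsilon$, where $k\le i\le k+N$. It minimises pointwise

$$h(v,\hat p)+ev+\epsilon(v-u)^2,\qquad e:=p^i-\hat p+2\epsilon(u-u^i),\qquad\|e\|\le C\ell^2.$$

Let $E=\{|\tilde u-u|>\rho\}$. Comparing with $v=u$, and using (5) and Lemma 3.2(i), we find

$$(\epsilon-\hat c)\rho\le|e|\ \text{ on }E,\qquad\epsilon|\tilde u-u|\le|e|\ \text{ on }Q\setminus E.$$

At points of $Q\setminus E$ with $\hat c>\epsilon$, comparison with a maximiser in (5) gives $(\hat c-\epsilon)\rho^2\le d|e|$. It follows that

$$m(\epsilon+\ell)-C\ell^2\le|E|\le m(\epsilon-\ell)+C\ell^2,\qquad\|\chi_{Q\setminus E}\,\delta\|\le C\ell^2\ \text{ if }\epsilon\ge\eta.\tag{20}$$

We now verify the properties (a), (b), (c) from the proof of Theorem 4.1 for the iterations $k,\dots,k+N$.

If $\epsilon\le\epsilon_2$, then $|E|\ge\ell^\beta/2$ by (19) and (20). Hence

$$\|\delta\|\ge\rho|E|^{1/2}-\ell^2\ge\tfrac\rho2\ell^{\beta/2}>\ell^2.$$

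By (16), this trial is not accepted. This is (a).

If $\epsilon\in[\epsilon_1,\epsilon_2]$, we have in addition $|E|\le C\ell^\beta$ and $\|\chi_{Q\setminus E}\delta\|\le C\ell^{3/2}\|\delta\|$. By (2), $\frac12\|S\delta\|^2\le C\ell^{a\beta}\|\delta\|^2$. For large $A$, (19) implies (9). This is (c).

Let $\epsilon\ge\epsilon_1/\zeta$. By (19), (20) and (T), the following statements hold outside a set of measure at most $C\ell^\beta$:

- $|\delta|$ is smaller than the distance between any two distinct points of $K_0$;
- $\hat p^i$ and $p^i+2\epsilon\delta$ are within $\ell$ of $p^k$;
- $p^k$ either belongs to $\Lambda$ or has distance greater than $\ell$ from it.

In the second alternative, (11) shows that $u^i,\tilde u\in K_0$, so $\delta=0$. Hence $\frac12\|S\delta\|^2\le(\theta_\Lambda+C\ell^{a\beta})\|\delta\|^2$. Since $\epsilon-\eta\ge\theta_\Lambda+(A-2)\ell^{a\beta}$, (9) holds for large $A$. This is (b).

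Together, the three properties contradict Lemma 4.1, which proves (18).

Finally, (1), (5) and (18) give, for every $v\in U_{ad}$,

$$J(u^k)-J(v)\le d^2\int_Q\hat c\,dz+C\ell^2\le\epsilon^\sharp d^2|Q|+C\ell^{a\beta}.$$

By monotonicity of the cost and (16), the same bound holds for all iterates with index at least $C\ell^{-2\tau-4}$. The theorem follows because $a\beta/(2\tau+4)=\beta/((n+2)(\tau+2))$. □

## 5 Examples

We first show that the conclusion of Theorem 4.2 can fail for every dependent pair of factors, and that (N) cannot be omitted. In the next two propositions, $y_0=0$.

**Proposition 5.1.** *Let $K_U=\{0,1\}$, $\alpha=\gamma=0$ and $u^0=0$, and let the initial weight be $\epsilon_*:=\|S1\|^2/(8|Q|)$. If $\varrho$ is rational, there is a non-empty open set of targets for which, whatever $\eta>0$,*

$$u^k=0\ \text{ for all }k,\qquad J(0)\ge\inf J+\epsilon_*|Q|/64.\tag{21}$$

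*There is also a target for which (21) holds for all $\sigma,\zeta,\eta$, if ties in Step 2 are resolved in favour of $0$.*

*Proof.* With $f=S^*y_d$, we have $J(u)-J(0)=\frac12\|Su\|^2-\int_Qfu\,dz$. A trial from $0$ equals $1$ where $f>\epsilon$, and $0$ where $f<\epsilon$.

Choose a compact set $Q'\subset Q$ with $|Q'|>|Q|/2$ and $\|S\chi_{Q'}\|^2\ge\frac12\|S1\|^2$. If $\varrho$ is rational, all weights lie in $\epsilon_*b^{\mathbb Z}$ for some $b>1$. The conditions

$$\max_{\bar Q}f<\epsilon_*,\qquad\min_{Q'}f>\epsilon_*/b,\qquad\int_Qf\,dz>\epsilon_*|Q|/2$$

define an open set of targets. This set is non-empty, because every $f\in C_c^\infty(Q)$ lies in $S^*L^q(Q)$.

A trial with $\epsilon\ge\epsilon_*$ returns $0$. Any other trial returns $\chi_E$ with $E\supset Q'$. Since $S$ preserves positivity,

$$\tfrac12\|S\chi_E\|^2\ge2\epsilon_*|Q|>\int_Ef\,dz,$$

so this trial is rejected. On the other hand, admissible controls converging weakly to the constant $1/16$ give

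$$\inf J-J(0)\le\big(\tfrac1{64}-\tfrac1{32}\big)\epsilon_*|Q|.$$

For the last assertion, repeat the argument with $f\in C_c^\infty(Q)$ such that $0\le f\le\epsilon_*$ and $f=\epsilon_*$ on $Q'$. □

By Lemma A.1, the open set contains targets satisfying (N). For these, an arbitrarily small change of $\sigma$ that makes $\varrho$ irrational brings the limiting gap to at most $\eta|Q|$.

Next, we show that both entries in the definition of $\epsilon^\sharp$ are needed.

**Proposition 5.2.** *Let $\sigma,\zeta,\eta$ be given, and let $0<\epsilon'<\max\{\eta,\ \zeta(\eta+\theta)/2\}$. There are a control set, a piecewise convex cost, a target satisfying (N), an initial control and an initial weight such that the iterates converge uniformly to a control $\bar u$ with $R_{\epsilon'}(\bar u)>0$.*

*Proof.* Suppose first that $\epsilon'<\eta$. Use the control set and cost of Proposition 5.1, with $u^0=0$ and a target satisfying (N) and $\epsilon'<\max S^*y_d<\eta$. Then $R_{\epsilon'}(0)>0=R_\eta(0)$. By (8) and the injectivity of $S$, no non-zero step can be accepted.

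Now let $\epsilon'<\zeta(\eta+\theta)/2$. Take $K_U=[-1,1]\cup\{2\}$, with $g(2)=0$ and $g=1$ elsewhere. Choose $\alpha,\gamma>0$ such that

$$\epsilon'<\frac{\gamma-2\alpha}4<\zeta\omega,\qquad\omega:=\frac12\Big(\eta+\theta-\frac\alpha2\Big).\tag{22}$$

Let $y_d$ satisfy (N) and be small in $L^q(Q)$, and let $\bar u$ solve $(\alpha+S^*S)\bar u=S^*y_d$. By the Fredholm alternative in $C(\bar Q)$, both $\bar u$ and $p(\bar u)=-\alpha\bar u$ are uniformly small.

Let $\psi$ be an eigenfunction of $S^*S$ for its largest eigenvalue $2\theta$. It is bounded by parabolic regularity. Start from $u^0=\bar u+s_0\psi$ with small $s_0\ne0$. Choose an initial weight of at least $\omega$ that is not of the form $\theta\sigma^{-i}\zeta^{-j}$ with $i,j\in\mathbb N_0$.

Consider a trial from $\bar u+s\psi$, where $0<|s|\le|s_0|$, with weight $\epsilon\ge\zeta\omega$. By (22) and smallness, the value $2$ is not selected and the bounds $\pm1$ are inactive. Hence

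$$\tilde u=\bar u+\frac{2\epsilon-2\theta}{2\epsilon+\alpha}s\psi,\qquad J(\tilde u)-J(\bar u+s\psi)=-\Big(2\epsilon+\frac\alpha2-\theta\Big)\|\delta\|^2.$$

The trial is accepted exactly when $\epsilon\ge\omega$. In that case $|s|$ decreases and stays non-zero.

By induction, all weights are at least $\zeta\omega$, and $u^k=\bar u+s_k\psi$. Since the accepted steps tend to zero and the weights are bounded, $s_k\to0$. Taking $v=2$ in (5) and using (22), we obtain $c(\bar u,p(\bar u))>\epsilon'$ everywhere. □

The proof of (15) uses (N) only to show that $m_\nu=0$ whenever $\epsilon_\nu>0$. This can be checked directly for two test problems of [4, Section 5], whose factors $(\sigma,\zeta)=(50,3/20)$ and $(11/10,1/2)$ are multiplicatively independent.

In the first problem, $K_U=[0,10]$, $g(w)=|w|\chi_{\{|w|>1\}}$, and $y_d$ takes two values. By (3) and the state equation, $\bar u=0$ almost everywhere on each level set of $\bar p$. Since $0=\min K_U$, the measure $\nu$ is concentrated on $w=0$ over such a set. Moreover, $c(0,\pi)\in\{0,\infty\}$ for this cost. Lemma 3.1 then gives $m_\nu=0$, so (15) holds.

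In the sixth problem, $K_U$ is finite with $d=60$, $|Q|=1$, $y_d=5\sin(2\pi t)$ and $\eta=10^{-9}$. By (10), $\sum_k|\{u^{k+1}\ne u^k\}|<\infty$, so the iterates converge strongly to some $\bar u\in U_{ad}$. On a level set of $\bar p$ we have $\bar u=\partial_ty_d$ almost everywhere, and $\partial_ty_d$ takes values in $K_U$ only on a null set. Hence the undiscretised loop converges to a control whose cost is within $3.6\cdot10^{-6}$ of the global infimum.

## 6 Conclusion

For costs satisfying (G), nowhere attainable targets and multiplicatively independent factors, the SQH iterates asymptotically satisfy the maximum principle with the weight $\epsilon^\sharp$. This gives an explicit bound on the global optimality gap. For piecewise convex costs, an algebraic rate holds under (T) and (D). The general bound $\max\{\eta,\zeta(\eta+\theta)\}$ for the weight is optimal up to a factor of two, so exact optimality cannot be expected for fixed parameters.

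The results concern the loop in function space. We do not assert convergence of the controls themselves in general, nor optimality of the exponent in Theorem 4.3. The stopping test of [4] reacts to a single short step and may end the loop too early. By (8), a test on $R_{\epsilon^\sharp}(u^k)$ certifies the optimality gap, and under the assumptions of Theorem 4.2 it is eventually satisfied for every positive tolerance.

## Appendix

### A.1 Nowhere attainable targets

**Lemma A.1.** *The targets satisfying (N) form a dense $G_\delta$ subset of $L^q(Q)$.*

*Proof.* For $i\in\mathbb N$, let $F_i$ consist of the targets with $|\{y(v)=y_d\}|\ge1/i$ for some $v\in U_{co}$. By Baire's theorem, it suffices to show that $F_i$ is closed and has empty interior.

Let $f_j\in F_i$ converge to $f$, with corresponding controls $v_j$. Along a subsequence, $f_j\to f$ almost everywhere and $y(v_j)\to y(v)$ uniformly for some $v\in U_{co}$. The upper limit of the sets $\{y(v_j)=f_j\}$ has measure at least $1/i$, and $y(v)=f$ almost everywhere on it. Thus $F_i$ is closed.

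Now fix $f\in L^q(Q)$ and $s>0$, and suppose that $f+s\sin(jx_1)\in F_i$ for infinitely many $j$. By the same compactness, there is $v\in U_{co}$ such that

$$\limsup_{j\to\infty}\big|\{|y(v)-f-s\sin(jx_1)|\le r\}\big|\ge1/i\qquad\text{for every }r>0.$$

Approximating $y(v)-f$ in measure by step functions shows that the left-hand side is at most $C\sqrt{r/s}$. For small $r$ this is a contradiction, so $f$ is not an interior point of $F_i$. □

### A.2 A sublevel set estimate

**Lemma A.2.** *Let $y_d$ be Hölder continuous on $\bar Q$, with $\min|y_d|>\|y_0\|_{L^\infty(\Omega)}+T\max_{w\in K_U}|w|$. Then (T) holds.*

*Proof.* All constants below are independent of $u\in U_{ad}$. By the parabolic comparison principle, $p=p(u)$ satisfies

$$|\partial_tp+D\Delta p|=|y(u)-y_d|\ge c_1>0.$$

Apply the interior Hölder estimates to $y(u)$ and the interior Schauder estimates to $p$; see [8, Chapters III and IV]. After scaling, they show that at distance at least $r$ from $\partial Q$, the derivatives $\partial_tp$ and $\partial_{x_i}^2p$ are Hölder continuous, with a fixed exponent and a constant bounded by $C$ times a power of $1/r$.

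Cover the points at distance at least $2r$ from $\partial Q$ by grid cubes of side $r'=c_2r^A$, with $A\ge1$ large and $c_2>0$ small. On each cube, one of these derivatives has modulus at least some $c_3>0$ throughout.

A function of one variable whose first or second derivative has modulus at least $c_3$ on an interval takes values in $[\pi-s,\pi+s]$, $s\le1$, only on a subset of length at most $C\sqrt s$. By Fubini's theorem,

$$|\{|p-\pi|\le s\}|\le Cr+C\sqrt s\,r^{-A}.$$

The choice $r=s^{1/(2A+2)}$ proves (T). □

## References

[1] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[2] J. F. Bonnans. On an algorithm for optimal control using Pontryagin's maximum principle. *SIAM J. Control Optim.*, 24:579–588, 1986.

[3] A. Borzì. *The Sequential Quadratic Hamiltonian Method: Solving Optimal Control Problems*. CRC Press, 2023.

[4] T. Breitenbach and A. Borzì. A sequential quadratic Hamiltonian method for solving parabolic optimal control problems with discontinuous cost functionals. *J. Dyn. Control Syst.*, 25, 2019. doi:10.1007/s10883-018-9419-6. Results are numbered as in the preprint.

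[5] T. Breitenbach and A. Borzì. On the SQH scheme to solve nonsmooth PDE optimal control problems. *Numer. Funct. Anal. Optim.*, 40, 2019.

[6] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

[7] I. A. Krylov and F. L. Chernous'ko. On a method of successive approximations for the solution of problems of optimal control. *USSR Comput. Math. Math. Phys.*, 2:1371–1382, 1963.

[8] O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva. *Linear and Quasi-Linear Equations of Parabolic Type*. American Mathematical Society, 1968.

[9] P. Manns, M. Hahn, C. Kirches, S. Leyffer, and S. Sager. On convergence of binary trust-region steepest descent. *J. Nonsmooth Anal. Optim.*, 4, 2023.

[10] C. Natemeyer and D. Wachsmuth. A proximal gradient method for control problems with non-smooth and non-convex control cost. *Comput. Optim. Appl.*, 80:639–677, 2021.

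[11] Y. Sakawa and Y. Shindo. On global convergence of an algorithm for optimal control. *IEEE Trans. Automat. Control*, 25:1149–1153, 1980.

[12] D. Wachsmuth. Iterative hard-thresholding applied to optimal control problems with $L^0(\Omega)$ control cost. *SIAM J. Control Optim.*, 57:854–879, 2019.

[13] D. Wachsmuth. A numerical solution approach for non-smooth optimal control problems based on the Pontryagin maximum principle. arXiv:2406.19010, 2024.
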